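# Bandit Learning with Optimism Is Exactly as Hard as Total Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Brukhim, Pacchiano, Dudík and Schapire (2025) constructed a reward class that can be learned with two queries and has efficient ERM, online estimation and maximization, yet cannot be learned in polynomial time unless RP = NP. We ask how far this list of efficient operations can be extended.

The answer changes at *optimism*, the operation behind UCB. We prove that a concisely described class with polynomial query complexity, efficient online estimation and efficient optimism can be hard to learn **if and only if** some total NP search problem (TFNP) is hard for randomized algorithms. This holds both without noise and under unit Gaussian noise. Without noise, the hard class still needs only two queries, retains the three original operations, and also supports posterior sampling. It follows that no relativizing proof can add optimism to the list while assuming only RP ≠ NP.

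We also study the neighboring cases. Without optimism, learning is NP-hard. Without online estimation, it is hard if one-way functions exist. With both, it remains PLS-hard even if every objective built from given reward functions can be optimized over actions. In the noise-free setting, combining this last operation with a form of posterior sampling makes learning efficient unconditionally.

## 1 Introduction

In supervised learning, a single operation turns a sample bound into an algorithm. For a concisely described class, efficient empirical risk minimization (ERM) yields an efficient PAC learner (Blumer et al., 1987). Brukhim et al. (2025) showed that this principle fails for bandit learning, that is, for finding a near-optimal action when the reward function lies in a known class. Their class needs two queries and has efficient ERM, online estimation and maximization, but learning it is NP-hard.

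Their list omits *optimism*: finding the largest reward achievable by any function that fits the data. In their class, the first query reveals a Boolean formula, and the optimistic value is then 1 exactly when the formula is satisfiable. So one standard operation is already NP-hard for that class. This leaves the following question.

> How hard can bandit learning be when the operations used by bandit algorithms, including optimism, are easy?

We show that it is exactly as hard as TFNP, the class of search problems whose solutions always exist and can be checked efficiently. Factoring and computing approximate Nash equilibria are examples.

The upper bound (Theorem 5) applies to every concisely described class. Low query complexity guarantees that a short list of informative actions exists, and optimism allows us to check a proposed list. Exploration is therefore a total search problem. The lower bound (Theorem 8) shows that every total search problem arises as the task of learning some class.

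We then vary the operations. The table states when a class of polynomial query complexity can be hard to learn. ERM and maximization are efficient in every row. *Action optimization* means maximizing an arbitrary objective of $f_1(a),\dots,f_m(a)$ over actions $a$, for given functions in the class.

| Further efficient operations | A hard class exists | Result |
|---|---|---|
| estimation, optimism, sampling | **if and only if TFNP is hard** | Corollary 9 |
| estimation, action optimization | if RP ≠ NP | Theorem 10(a) |
| optimism | if one-way functions exist | Theorem 12 |
| estimation, optimism, action optimization | if PLS is hard | Theorem 10(b) |
| sampling, action optimization | never, in the noise-free setting | Proposition 11 |

### 1.1 Related work

The closest result is the hardness theorem of Brukhim et al. (2025). Theorem 8 keeps their three-layer design, in which an instance is revealed, a solution acts as a key, and the key reveals the best action. Dani et al. (2008) observed that optimism can be NP-hard in linear bandits. Russo and Van Roy (2013) showed that it suffices for classes of small eluder dimension. We make no such structural assumption.

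Other learning problems are also known to be harder than their subroutines. Examples are reinforcement learning versus regression (Golowich et al., 2024; Rohatgi and Foster, 2025) and robust bandits versus planning (Kosoy and Pathak, 2026). Hazan and Koren (2016) used local search to prove black-box lower bounds for online learning with optimization oracles. Theorem 10(b) applies that idea to explicit polynomial-time algorithms. We know of no earlier characterization of bandit learning by TFNP.

The learner in Theorem 5 follows the estimation-to-decisions scheme of Foster et al. (2021). Lemma 6 is a version of the reference-model argument used there and by Foster et al. (2023). Our certificates are analogous to those of exact learning (Hegedűs, 1995; Hellerstein et al., 1996), where learners with NP oracles are known (Bshouty et al., 1996). The new point is that optimism makes the certificates efficiently checkable, so a total search solver suffices.

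Proposition 11 implements the greedy strategy of Amin et al. (2011). Theorem 12 combines Blum's (1994) construction of sequences that can only be computed forward with binary search in trees (see Onak and Parys, 2006).

## 2 Efficient bandit learning

A learner knows a class $\mathcal F\subseteq[0,1]^{\mathcal A}$ but not the target $f\in\mathcal F$. Querying $a$ returns $f(a)+\sigma\xi$, where $\xi$ is a fresh standard Gaussian. Unless stated otherwise, each result holds both for $\sigma=0$ and for $\sigma=1$.

Write $\mathrm{val}(f)=\max_a f(a)$, and call $a$ *$\epsilon$-optimal* if $f(a)\ge\mathrm{val}(f)-\epsilon$. As in Brukhim et al. (2025), $\mathrm{QC}^\sigma_{\epsilon,\delta}(\mathcal F)$ is the least number of queries with which a learner can output an $\epsilon$-optimal action with probability at least $1-\delta$ for every target.

**Definition 1 (Succinct class).** A *succinct class* is a sequence $\mathcal F_n=\{f_\theta:\theta\in\Theta_n\}\subseteq[0,1]^{\mathcal A_n}$ such that:

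- actions $a\in\mathcal A_n$ and *names* $\theta\in\Theta_n$ are strings of length $\mathrm{poly}(n)$, recognizable in polynomial time;
- $f_\theta(a)$ is a dyadic rational computable in polynomial time.

The class has *polynomial query complexity* if $\mathrm{QC}^\sigma_{\epsilon,1/4}(\mathcal F_n)\le\mathrm{poly}(n,1/\epsilon)$. It is *efficiently learnable* if one randomized algorithm, running in time $\mathrm{poly}(n,1/\epsilon)$, finds an $\epsilon$-optimal action with probability at least $3/4$ for every target.

**Algorithmic operations.** A *sample* $S$ is any list of pairs $(a_i,y_i)\in\mathcal A_n\times\mathbb Q$. Let $\mathrm{loss}_S(f)=\sum_i(f(a_i)-y_i)^2$.

**Definition 2 (Operations).** An operation below is *efficient* if it runs in time polynomial in $n$ and its input length. All but sampling must be deterministic.

- **ERM.** Given $S$, return a name minimizing $\mathrm{loss}_S(f_\theta)$.
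- **Maximization.** Given $\theta$, return an action maximizing $f_\theta$.
- **Optimism.** Given $S$ and $\beta\ge0$, return a pair $(\theta,a)$ maximizing $f_\theta(a)$ subject to $\mathrm{loss}_S(f_\theta)\le\beta$, or report infeasibility. We denote the maximum by $\mathrm{Opt}(S,\beta)$, which is $-\infty$ in the infeasible case.
- **Sampling.** Given $S$ and $\tau$, draw a name from $\{\theta:\mathrm{val}(f_\theta)>\tau\}$ with probability proportional to its likelihood, or report that the total likelihood is zero. The likelihood is $\mathbf 1[\mathrm{loss}_S(f_\theta)=0]$ if $\sigma=0$, and $e^{-\mathrm{loss}_S(f_\theta)/2}$ if $\sigma=1$. For $\tau<0$, this is posterior sampling under the uniform prior.
- **Action optimization.** Given names $\theta_1,\dots,\theta_m$ and a circuit $C$, return an action maximizing $C(f_{\theta_1}(a),\dots,f_{\theta_m}(a))$.

**Definition 3 (Online estimation).** An *efficient online estimator* receives $n$ and an integer $m\ge1$, and runs for $T=\mathrm{poly}(n,m)$ rounds in time $\mathrm{poly}(n,m)$. In round $t$, it outputs a circuit $g_t:\mathcal A_n\to[0,1]$ and then sees an action $a_t$ and its reward. For every target $f$ and every adaptive choice of actions, we require
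$$\mathbb E\,\big|\{t\le T:\ |g_t(a_t)-f(a_t)|>\sigma/m\}\big|\le T/m .$$
The estimator is *proper* if each $g_t$ is given by a name.

For $\sigma=0$, a polynomial mistake bound suffices. For $\sigma=1$, it suffices to have expected cumulative squared error at most $\mathrm{poly}(n)T^{1-\alpha}$ for a constant $\alpha>0$. Throughout, we ignore numerical errors that can be made exponentially small in polynomial time, such as those from reading observations, evaluating exponentials and drawing random variables.

**Remark 4.** These definitions differ from those of Brukhim et al. in two ways that matter for Theorem 5. First, names are recognizable and operations must be correct on all samples. Otherwise one could delete the unsatisfiable formulas from their class, and the promise of realizability would decide satisfiability on behalf of the optimism algorithm. Second, for $\sigma=0$ we count mistakes, because without noise even exponentially small differences carry information. Both requirements make our lower bounds stronger.

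**Total search.** A TFNP problem (Megiddo and Papadimitriou, 1991) is a polynomial-time relation $R$ in which every input $x$ has a solution $w$ of polynomial length. After padding, we may take $x,w\in\{0,1\}^n$. A problem is *easy* if a randomized polynomial-time algorithm solves every input with probability at least $1/2$. A class of problems is *easy* if all its members are, and *hard* otherwise. PLS is the subclass of local search problems (Johnson et al., 1988).

## 3 Total search suffices for bandit learning

**Theorem 5.** *If TFNP is easy, then every succinct class with polynomial query complexity, efficient online estimation and efficient optimism is efficiently learnable.*

Query complexity enters through the following lemma. Fix $\epsilon,\rho\ge0$ and an arbitrary $g:\mathcal A\to[0,1]$. We say that an action $a$ *settles* $f$ if $|f(a)-g(a)|>\rho$ or $a$ is $\epsilon$-optimal for $f$.

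**Lemma 6.** *Let $q\ge1$ be an integer with $\mathrm{QC}^\sigma_{\epsilon,1/4}(\mathcal F)\le q$, and let $\rho\le\sigma/(2\sqrt q)$. For every $g$ there is a random list of $q+1$ actions such that each $f\in\mathcal F$ is settled by some action in the list with probability at least $1/2$.*

*Proof.* Take a learner that makes exactly $q$ queries, defined arbitrarily on impossible histories. Run it on $g$, and list its queries and its output.

Fix $f\in\mathcal F$. Let $h$ equal $f$ where $|f-g|\le\rho$, and $g$ elsewhere. The runs on $f$ and $h$ can be coupled to agree until the first query with $|f-g|>\rho$, and that query settles $f$. The run on $f$ outputs an $\epsilon$-optimal action with probability at least $3/4$. Hence the list produced on $h$ settles $f$ with probability at least $3/4$.

If $\sigma=0$, then $h=g$ and we are done. If $\sigma=1$, then $|h-g|\le\rho$ everywhere, so the runs on $h$ and $g$ have KL divergence at most $q\rho^2/2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. ∎

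*Proof of Theorem 5.* Fix $n$ and $\epsilon$, with $1/\epsilon$ an integer. Choose polynomially bounded integers $q\ge\max\{\mathrm{QC}^\sigma_{\epsilon,1/4}(\mathcal F_n),1/\epsilon\}$ and $b$ with $|\Theta_n|<2^b$. Set
$$\rho=\frac{\sigma}{2q},\qquad \ell=b(q+1),\qquad m=16q\ell .$$
Note that $\sigma/m\le\rho\le\epsilon/2$.

**A total search problem.** The input consists of $n$ and $1/\epsilon$ in unary and a circuit $g:\mathcal A_n\to[0,1]$. For a list $L$ of $\ell$ actions, let $S_{g,L}=((a,g(a)))_{a\in L}$. We call $L$ a *certificate* for $g$ if
$$\mathrm{Opt}(S_{g,L},\rho^2)\le\max_{a\in L}g(a)+\epsilon+\rho. \tag{1}$$
One call to the optimism algorithm checks (1).

To see that a certificate exists, concatenate $b$ independent lists from Lemma 6. The probability that some $f\in\mathcal F_n$ is unsettled is at most $|\Theta_n|2^{-b}<1$. So some list $L$ settles every $f$.

Consider any $f$ with $\mathrm{loss}_{S_{g,L}}(f)\le\rho^2$. It is within $\rho$ of $g$ on all of $L$, so the action $a\in L$ that settles it is $\epsilon$-optimal. Thus $\mathrm{val}(f)\le f(a)+\epsilon\le g(a)+\rho+\epsilon$, which proves (1). Finding a certificate is therefore a TFNP problem.

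**The learner.** Run the estimator with parameter $m$. In each of its $T$ rounds, find a certificate $L_t$ for $g_t$, query a uniformly random entry of $L_t$, and pass the observation to the estimator. Certificates can be checked, so by repeating the solver we can make all $T$ searches succeed with probability at least $15/16$. For the analysis, a failed search returns an arbitrary list.

Afterwards, query all $T\ell$ listed actions often enough that, with probability at least $7/8$, all their empirical means are accurate to within $\epsilon/2$. Output the action with the largest empirical mean. The total time is $\mathrm{poly}(n,1/\epsilon)$.

**Correctness.** Let $f$ be the target. Call round $t$ *bad* if $|g_t(a)-f(a)|>\sigma/m$ for some $a\in L_t$. In a bad round, such an action is queried with conditional probability at least $1/\ell$. By Definition 3, the expected number of bad rounds is at most $\ell T/m$. So all rounds are bad with probability at most $\ell/m\le1/16$.

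Suppose round $t$ is not bad and $L_t$ is a certificate. Then $\mathrm{loss}_{S_{g_t,L_t}}(f)\le\ell\sigma^2/m^2\le\rho^2$, and (1) gives
$$\mathrm{val}(f)\le\max_{a\in L_t}g_t(a)+\epsilon+\rho\le\max_{a\in L_t}f(a)+2\epsilon .$$
The output is therefore $3\epsilon$-optimal with probability at least $1-\frac1{16}-\frac1{16}-\frac18=\frac34$. Rescaling $\epsilon$ completes the proof. ∎

This limits how far the theorem of Brukhim et al. can be improved.

**Corollary 7.** *Relative to some oracle, $\mathrm{RP}\ne\mathrm{NP}$, yet every succinct class with polynomial query complexity, efficient online estimation and efficient optimism is efficiently learnable.*

*Proof.* Buhrman et al. (2010) give an oracle relative to which all TFNP problems are solvable in polynomial time and the polynomial hierarchy is infinite. Relative to any oracle, RP = NP collapses the hierarchy. The proof of Theorem 5 is unchanged when algorithms and circuits have access to an oracle. ∎

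## 4 Hardness of bandit learning with optimism

Our constructions store strings in mean rewards. Identify $y\in\{0,1\}^p$ with an integer in $[0,2^p)$, and define $e_1(y),\dots,e_k(y)\in[0,1/2]$ by
$$k=1,\ \ e_1(y)=y/2^{p+1}\quad(\sigma=0),\qquad\qquad k=p,\ \ e_i(y)=y_i/2\quad(\sigma=1).$$
Given actions with these means, a learner can *read* $y$. This takes one query if $\sigma=0$. If $\sigma=1$, it takes $O(p\log(p/\delta))$ queries with failure probability $\delta$.

**Theorem 8.** *For every TFNP problem $R$ there is a succinct class that is efficiently learnable if and only if $R$ is easy, and that has the following properties.*

- *$\mathrm{QC}^0_{0,0}\le2$ if $\sigma=0$, and $\mathrm{QC}^1_{0,1/4}=O(n\log n)$ if $\sigma=1$.*
- *ERM, maximization, optimism and sampling are efficient.*
- *Online estimation is efficient. For $\sigma=0$, the estimator is proper and makes at most three mistakes. For $\sigma=1$, its expected cumulative squared error is $O(n)$.*

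*Proof.* The names are the triples $(x,z,s)\in\{0,1\}^n\times\{0,1\}^n\times\{0,1\}$. There are three kinds of actions, indexed by $i\in[k]$ and $x',w,z'\in\{0,1\}^n$:
$$\begin{aligned}
\text{instance actions:}&\quad f_{x,z,s}(i)=e_i(x),\\
\text{keys:}&\quad f_{x,z,s}(x',w,i)=e_i(z)\,\mathbf 1[x'=x\text{ and }R(x,w)],\\
\text{prizes:}&\quad f_{x,z,s}(x',z')=\tfrac12+\tfrac s2\,\mathbf 1[(x',z')=(x,z)].
\end{aligned}$$
Because keys and prizes carry the tag $x'$, a sample involves $R$ only at pairs that it lists explicitly. This is what makes the operations efficient.

**Query complexity.** Read $x$, find a solution $w$, read $z$ from the keys $(x,w,i)$, and output the prize $(x,z)$. This action is optimal for both values of $s$. If $R$ is easy, the same procedure is an efficient learner.

**Hardness.** Suppose a learner runs in polynomial time $t(n)$ for $\epsilon=1/4$. Given $x$, draw $z$ uniformly and simulate the learner on $f_{x,z,1}$. If it queries a *valid key*, meaning $(x,w,i)$ with $R(x,w)$, output $w$.

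Couple this run with a run on $f_{x,0,0}$ that uses the same coins and noise. The two agree until a valid key or the prize $(x,z)$ is queried. The second run is independent of $z$, so it queries or outputs $(x,z)$ with probability at most $(t(n)+1)2^{-n}$.

The prize $(x,z)$ is the only $\frac14$-optimal action of $f_{x,z,1}$. If the first run outputs it without querying a valid key, then the second run also queries or outputs it. A valid key is therefore queried with probability at least $\frac34-(t(n)+1)2^{-n}$. This exceeds $1/2$ for large $n$, so $R$ is easy.

The operations are implemented in Lemma 13. ∎

Theorems 5 and 8 together give our main result.

**Corollary 9.** *For each $\sigma\in\{0,1\}$, the following are equivalent.*

1. *TFNP is hard.*
2. *Some succinct class with polynomial query complexity, efficient online estimation and efficient optimism is not efficiently learnable.*
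3. *Some succinct class with all three properties listed in Theorem 8 is not efficiently learnable.*

## 5 Optimization over actions vs. sampling of functions

In Theorem 8, it is hard to find an action that tells many given functions apart. Action optimization removes this obstacle, but learning can still be hard.

**Theorem 10.** *There are succinct classes $\mathcal H$ with efficient ERM, maximization, online estimation and action optimization, with $\mathrm{QC}^0_{0,0}\le1$ if $\sigma=0$ and $\mathrm{QC}^1_{0,1/4}=O(n\log n)$ if $\sigma=1$, of each of the following kinds.*

*(a) If $\mathcal H$ is efficiently learnable, then $\mathrm{RP}=\mathrm{NP}$.*

*(b) For any prescribed PLS problem: $\mathcal H$ also has efficient optimism, and if $\mathcal H$ is efficiently learnable, then that problem is easy.*

*For $\sigma=0$, the estimator is proper and makes at most two mistakes.*

*Proof.* Let $r:\{0,1\}^n\times\{0,1\}^n\to\{0,\dots,2^n\}$ be a polynomial-time function, to be chosen below. The actions are the indices $i\in[k]$ and the triples $(x',t,u)$ with $0\le t\le r(x',u)$. We call $t$ the *level* of the action.

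Let $d(z)=\frac12-z/2^{n+2}$ if $\sigma=0$, and $d(z)=\frac12$ if $\sigma=1$. In both cases $d$ is nonincreasing and exceeds $1/4$ on $[0,2^n)$. Define
$$h_{x,z,s}(i)=e_i(x),\qquad h_{x,z,s}(x',t,u)=\tfrac12+s\,d(z)\,\mathbf 1[x'=x\text{ and }z<t].$$
The function $h_{x,z,0}$ has the name $(x,z,0)$. The function $h_{x,z,1}$ has a name $(x,z,1,v)$ for each $v$ with $r(x,v)>z$. The class consists of the functions that have a name. Note that they can be evaluated without knowing $v$.

**Query complexity.** Read $x$, find $u$ maximizing $r(x,u)$, and output $(x,r(x,u),u)$. This action is optimal for every named function with first coordinate $x$.

**Hardness in (a).** Let $r(x,u)=1$ if $x$ encodes a formula satisfied by the assignment $u$, and $r(x,u)=0$ otherwise. Given $x$, simulate the learner on $h_{x,0,1}$ with $\epsilon=1/4$, stopping at its time bound. If $x$ is satisfiable, this function is in the class, and every $\frac14$-optimal action has the form $(x,1,u)$ with $u$ satisfying $x$. Accepting exactly when such an action is output places SAT in RP.

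**Hardness in (b).** Write the PLS problem as the maximization of a nonnegative integer objective. Pad so that instances and solutions have $n$ bits and the objective is below $2^n-1$. Set $r(x,u)=0$ for infeasible $u$, and $r(x,u)=2^n$ for locally optimal $u$. In all other cases let $r(x,u)$ be one plus the objective. For strings $x$ that encode no instance, set $r(x,\cdot)=2^n$.

The initialization and improvement algorithms of the PLS problem give the following property:
$$\text{if }r(x,u)<2^n,\text{ then some }v\text{ with }r(x,v)>r(x,u)\text{ can be found in polynomial time.} \tag{2}$$
A local optimum exists, so $h_{x,2^n-1,1}$ is in the class. Its $\frac14$-optimal actions are the triples $(x,2^n,u)$ with $u$ locally optimal. Simulating the learner on this function solves the instance with probability at least $3/4$.

The operations are implemented in Lemma 14. ∎

Part (a) shows that the drop from NP to TFNP is caused by optimism, and not by the conventions of Remark 4 alone. The next result shows that, without noise, no hard class can have the operations of both Theorem 8 and Theorem 10.

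**Proposition 11.** *Let $\sigma=0$. Every succinct class with polynomial query complexity, efficient sampling and efficient action optimization is efficiently learnable.*

*Proof.* Let $q\ge1$ be a polynomial bound on $\mathrm{QC}^0_{\epsilon,1/4}$, and put $\gamma=1/(2(q+1))$. Let $S$ be the observations so far. Let $\tau$ be the largest observed reward plus $\epsilon$, with $\tau=-1$ initially. Define
$$V=\{\theta:\ \mathrm{loss}_S(f_\theta)=0,\ \mathrm{val}(f_\theta)>\tau\}.$$
If $V$ is empty, the sampler reports this, and the best observed action is $\epsilon$-optimal.

Otherwise, let $p(a,y)$ be the fraction of $\theta\in V$ with $f_\theta(a)=y$ and $\mathrm{val}(f_\theta)>y+\epsilon$. Observing $y$ at $a$ leaves at most $p(a,y)|V|$ names in $V$.

Let $g(a)$ be a most frequent value of $f_\theta(a)$ over $V$. By Lemma 6 with $\rho=0$ and averaging, some action $a$ settles at least a $\gamma$ fraction of $V$. For this action, $p(a,g(a))\le1-\gamma$, and $p(a,y)\le1/2\le1-\gamma$ for $y\ne g(a)$.

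There are $2^{\mathrm{poly}(n)}$ relevant pairs $(a,y)$. By Hoeffding's inequality, polynomially many samples $\theta_j$ from $V$ give empirical fractions $\hat p$ within $\gamma/4$ of $p$ on all of them, except with exponentially small probability. Action optimization computes each $\mathrm{val}(f_{\theta_j})$. The quantity $\max_y\hat p(a,y)$ is then a polynomial-time function of $(f_{\theta_j}(a))_j$, so one more call minimizes it.

Querying the minimizer multiplies $|V|$ by at most $1-\gamma/2$. After $O(q\log(2|\Theta_n|))$ rounds, $V$ is empty. ∎

## 6 Optimism without online estimation

The other hypothesis of Theorem 5 is online estimation. Without it, hardness follows from one-way functions.

**Theorem 12.** *If one-way functions exist, then some succinct class with polynomial query complexity and efficient ERM, maximization and optimism is not efficiently learnable.*

Removing the estimator from Theorem 5 would thus show that one-way functions imply the hardness of TFNP. As far as we know, this implication has been proved only with nonuniform verifiers or under a derandomization assumption (Hubáček et al., 2017).

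We use two standard facts. One-way functions yield a length-doubling pseudorandom generator $G$ (Håstad et al., 1999). Following Goldreich et al. (1986), label the root of a depth-$n$ binary tree by a random $n$-bit seed, and label the children of a node labeled $\lambda$ by the two halves of $G(\lambda)$. Suppose a polynomial-time algorithm chooses a leaf and receives the labels of the siblings of all nodes on the path to it. Then it outputs the label of that leaf with negligible probability (Boneh and Waters, 2013).

*Proof of Theorem 12.* Number the leaves $0,\dots,N-1$ from left to right, where $N=2^n$. Let $B_t$ consist of leaf $t$ and the right siblings of the nodes on the path to it. A *state at position $t$* is any assignment of $n$-bit labels to $B_t$. For $t'\ge t$, each node of $B_{t'}$ lies in the subtree of exactly one node of $B_t$. By applying $G$, a state at position $t$ therefore determines a state at position $t'$ in polynomial time. These maps are compatible with composition.

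Form a tree $\mathcal T$ whose vertices are the states and a root $\star$. The parent of a state at position $t<N-1$ is the state it determines at position $t+1$. States at position $N-1$ have parent $\star$. The ancestor of a vertex at any given depth is computable in polynomial time. Encode vertices as nonzero strings of length $p=O(n^2)$.

The names are the pairs $(v,y)$ with $v\in\mathcal T$ and $y\in\{0,1\}^p$. The actions are *pointers* $(u,i)$ and *prizes* $[u,y']$, where $u\in\mathcal T$, $i\in[k]$ and $y'\in\{0,1\}^p$. Let $f_{v,y}([u,y'])=\mathbf 1[(u,y')=(v,y)]$ and
$$f_{v,y}(u,i)=\begin{cases}e_i(c)&\text{if $u$ is a proper ancestor of $v$, with $c$ its child toward $v$},\\ e_i(y)&\text{if }u=v,\\ 0&\text{otherwise.}\end{cases}$$

**Query complexity.** To test a vertex $u$, read a string $y'$ from its pointers and then test the prize $[u,y']$. If $u=v$, this finds the optimal action. Otherwise $y'$ is either the child toward $v$ or the zero string, so it identifies the component of $\mathcal T-u$ containing $v$. Testing a centroid of the remaining subtree halves its size, so $p+1$ tests suffice. For $\sigma=1$, repeat each query $O(\log p)$ times.

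**Hardness.** Draw a random seed, and let $K_0,\dots,K_{N-1}$ be the states it induces. Run a learner with $\epsilon=1/4$ and polynomial time bound $t=t(n)<N$ on $f_{K_0,0}$. The path to the target is $\star,K_{N-1},\dots,K_0$.

Initially, call only $\star$ *known*. Querying a pointer at a known vertex makes the next vertex of the path known. A *jump* is a query or output whose vertex lies on the path but is not known. The vertex $K_0$ never becomes known, and $[K_0,0]$ is the only $\frac14$-optimal action. So a jump occurs with probability at least $3/4$.

Suppose the first jump is action number $i\le t+1$, and the known states at that time are $K_{N-1},\dots,K_{N-j}$, where $0\le j\le t$. Before the jump, all queried prizes and all queried pointers at unknown vertices have mean $0$. The other means are determined by these $j$ states.

Now guess $(i,j)$ and request the sibling labels for leaf $N-j-1$. They determine $K_{N-1},\dots,K_{N-j}$, so we can simulate the run up to action $i$. If the guess is correct, that action contains a path state at position at most $N-j-1$, from which we compute the label of leaf $N-j-1$. This succeeds with probability at least $3/(4(t+1)^2)$, a contradiction.

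The operations are implemented in Lemma 15. ∎

## 7 Conclusion

The hardness theorem of Brukhim et al. (2025) extends to classes with efficient optimism and posterior sampling, but its assumption must change. With efficient estimation and optimism, hardness of TFNP is both necessary and sufficient for a class of polynomial query complexity to be hard to learn.

We have not determined the exact complexity when action optimization is also efficient: our results place it between PLS and TFNP. Our hard classes are also artificial. It would be interesting to find a class from applications whose certificate problem (1) is complete for a known subclass of TFNP.

## References

- K. Amin, M. Kearns, U. Syed. Bandits, query learning, and the haystack dimension. *COLT*, 2011.
- A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.*, 1994.
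- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Inf. Process. Lett.*, 1987.
- D. Boneh, B. Waters. Constrained pseudorandom functions and their applications. *ASIACRYPT*, 2013.
- N. Brukhim, A. Pacchiano, M. Dudík, R. Schapire. On the hardness of bandit learning. *COLT*, 2025. arXiv:2506.14746.
- N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon. Oracles and queries that are sufficient for exact learning. *JCSS*, 1996.
- H. Buhrman, L. Fortnow, M. Koucký, J. Rogers, N. Vereshchagin. Does the polynomial hierarchy collapse if onto functions are invertible? *Theory Comput. Syst.*, 2010.
- V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- D. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
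- O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *JACM*, 1986.
- N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. *FOCS*, 2024.
- J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
- E. Hazan, T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
- T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins. How many queries are needed to learn? *JACM*, 1996.
- P. Hubáček, M. Naor, E. Yogev. The journey from NP to TFNP hardness. *ITCS*, 2017.
- D. Johnson, C. Papadimitriou, M. Yannakakis. How easy is local search? *JCSS*, 1988.
- V. Kosoy, V. Pathak. On the computational tractability of robust bandits. arXiv:2610.08740, 2026.
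- N. Megiddo, C. Papadimitriou. On total functions, existence theorems and computational complexity. *Theor. Comput. Sci.*, 1991.
- K. Onak, P. Parys. Generalization of binary search: searching in trees and forest-like partial orders. *FOCS*, 2006.
- D. Rohatgi, D. Foster. Necessary and sufficient oracles: toward a computational taxonomy for reinforcement learning. *COLT*, 2025.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

## Appendix A. Missing proofs of Sections 4–6

A *cube* is the set of strings in $\{0,1\}^p$ with a given prefix. It is also an interval of integers. A function is *simple* if it has the form $\psi(y)=\sum_j(\alpha_je_{i_j}(y)-\beta_j)^2$ with rational coefficients. Each proof below splits the parameters into polynomially many cells on which the loss is simple, and then applies Lemma 16.

**Lemma 13.** *The class in the proof of Theorem 8 supports the stated operations.*

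*Proof.* **Maximization.** Return the prize $(x,z)$.

**ERM, optimism and sampling.** Given $S$, mark every tag $x'$ and every prize coordinate $z'$ occurring in it. Partition the $x$-space and the $z$-space as in Lemma 16(i). Consider a cell $X\times Z\times\{s\}$.

For each action in $S$, the indicator in its reward is constant on the cell. Indeed, $x=x'$ either fails throughout $X$, or $X=\{x'\}$, in which case $R(x',w)$ can be evaluated. The same dichotomy holds for $z=z'$. So each reward is a constant, $e_i(x)$ or $e_i(z)$. On the cell, the loss equals $\psi(x)+\psi'(z)$ for simple functions $\psi,\psi'$, and $\mathrm{val}=(1+s)/2$ is constant.

For ERM, compare the minima of the cells. For optimism, consider the cells whose minimum is at most $\beta$, prefer one with $s=1$, and return its minimizer with the corresponding prize. For sampling, discard the cells with $(1+s)/2\le\tau$. Choose a remaining cell in proportion to its total likelihood, and sample $x$ and $z$ independently within it.

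**Estimation for $\sigma=0$.** Start from the name $(0,0,0)$, and overwrite coordinates when a mistake reveals them. A mistake on the instance action reveals $x$. Until $z$ is revealed, keys are predicted to be $0$, so a mistake on a key reveals both $x$ and $z$. Until $s$ is revealed, prizes are predicted to be $1/2$, so a mistake on a prize reveals the whole name. Each kind of mistake occurs at most once.

**Estimation for $\sigma=1$.** Use the posterior mean, as in Lemma 17. To evaluate it at $a$, also mark the coordinates of $a$, and combine the cell likelihoods with the bit marginals from Lemma 16(iii). ∎

**Lemma 14.** *The classes in the proof of Theorem 10 support the stated operations.*

*Proof.* **Action optimization and maximization.** Given the names, list the $k$ instance actions, one action of level $0$, and the action $(x_j,z_j+1,v_j)$ for each name $(x_j,z_j,1,v_j)$.

The reward vector of any action $(x',t,u)$ is determined by the set $J=\{j:s_j=1,\ x_j=x',\ z_j<t\}$. If $J$ is empty, the level-$0$ action has the same vector. Otherwise, so does the listed action of an index $j\in J$ with the largest $z_j$. The list thus realizes every reward vector, and it suffices to evaluate $C$ on it.

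**ERM.** Given $S$, let $(x,t_x,u_x)$ be an action of highest level among those in $S$ with tag $x$. If there is none, put $t_x=0$ and $u_x=0^n$. For $z<t_x$, the function $h_{x,z,1}$ has the name $(x,z,1,u_x)$. For $z\ge t_x$, it agrees on $S$ with $h_{x,0,0}$.

Mark the tags in the $x$-space and the levels below $2^n$ in the $z$-space. On each cell $X\times Z\times\{s\}$, all indicators are constant. The loss is again a sum of simple functions, because $d(z)$ is constant or affine in $e_1(z)$. It suffices to minimize over the cells with $s=0$ and the cells with $s=1$, $X=\{x\}$ and $Z\subseteq[0,t_x)$. We have names for all functions in these cells.

**Optimism in case (b).** A named function has value $\frac12+s\,d(z)$, which is nonincreasing in $z$. We collect two kinds of candidates.

First, in each cell with $s=1$ and $Z\subseteq[0,t_x)$, take the smallest $z$ whose loss is at most $\beta$, if there is one. This uses Lemma 16(ii) when $\sigma=0$. When $\sigma=1$, the loss is constant on such a cell.

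Second, in each cube $X$, on which $t_x$ is constant, choose $x$ minimizing the loss of $h_{x,0,0}$. If this loss is at most $\beta$, take $h_{x,0,0}$ as a candidate. If moreover $t_x<2^n$, also take $h_{x,t_x,1}$, which has the same loss and the largest value among $z\ge t_x$. To name it, use $u_x$ if $r(x,u_x)>t_x$. Otherwise $r(x,u_x)=t_x<2^n$, and (2) supplies a name.

Every feasible function has value at most that of some candidate. Return the best candidate and its maximizer, or report infeasibility if there is none.

**Estimation.** For $\sigma=0$, predict $h_{\hat x,0,0}$, starting from $\hat x=0$. A mistake on the instance action reveals $x$. A mistake on $(x',t,u)$ reveals $x=x'$ and $z$, and then $(x,z,1,u)$ names the target. For $\sigma=1$, apply Lemma 17 to all triples $(x,z,s)$, whether named or not. The posterior mean is computed cell by cell as in Lemma 13. ∎

**Lemma 15.** *The class in the proof of Theorem 12 has efficient ERM, maximization and optimism.*

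*Proof.* The prize $[v,y]$ maximizes $f_{v,y}$. Every function has value $1$, so optimism reduces to ERM.

Given $S$, let $M$ consist of the root, the vertices of all actions in $S$, and every vertex that occurs as the second coordinate of a prize in $S$. We claim that it suffices to consider names $(v,y)$ with $v\in M$.

Suppose $v\notin M$. Let $u$ be its deepest ancestor in $M$, and let $c$ be the child of $u$ toward $v$. Then $c\notin M$, so neither $[v,y]$ nor $[u,c]$ occurs in $S$. The functions $f_{v,y}$ and $f_{u,c}$ also agree on all pointers at vertices of $M$. They therefore have the same loss, which proves the claim.

For fixed $v\in M$, mark the second coordinates of the prizes in $S$. The loss is a simple function of $y$ on each resulting cube, so Lemma 16 minimizes it. ∎

## Appendix B. Useful lemmas

**Lemma 16.** *The following tasks take polynomial time.*

*(i) Given $m$ marked strings, partition $\{0,1\}^p$ into at most $mp+1$ cubes so that each marked string is a singleton.*

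*(ii) For $\sigma=0$: minimize a simple function $\psi$ on a cube, and find any sublevel set, which is an interval.*

*(iii) For $\sigma=1$: minimize $\psi$ on a cube, compute the total mass and bit marginals of $e^{-\psi/2}$ on it, and sample in proportion to this weight.*

*Proof.* For (i), repeatedly halve any nonsingleton cube that contains a marked string. Each marked string causes at most $p$ splits. In (ii), $\psi$ is a convex quadratic on an integer interval, so binary search applies. In (iii), $\psi$ is a sum of functions of single bits, so the minimization separates and the weight is a product measure. ∎

The last lemma is the standard guarantee for Bayesian prediction.

**Lemma 17.** *Let $\sigma=1$, and let the target be one of $M$ given functions with values in $[0,1]$. Let $g_t$ be the posterior mean under the uniform prior. For every adaptive choice of actions and every $T$,*
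$$\mathbb E\sum_{t\le T}(g_t(a_t)-f(a_t))^2\le\tfrac52\ln M .$$

*Proof.* Let $P_t$ be the posterior predictive law of the $t$-th reward. The mixture likelihood is at least $1/M$ times the likelihood of $f$. By the chain rule,
$$\mathbb E\sum_t\mathrm{KL}\big(\mathcal N(f(a_t),1)\,\|\,P_t\big)\le\ln M.$$
The law $P_t$ is that of a $[0,1]$-valued variable plus an independent standard Gaussian. It is therefore sub-Gaussian about $g_t(a_t)$ with variance proxy $5/4$. Put $\Delta_t=f(a_t)-g_t(a_t)$. By the Donsker–Varadhan inequality, the $t$-th divergence is at least $\sup_\lambda(\lambda\Delta_t-\frac58\lambda^2)=\frac25\Delta_t^2$. ∎
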